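\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\BWT}{\mathrm{BWT}}
\newcommand{\FWT}{\mathrm{FWT}}
\newcommand{\FM}{\mathrm{FM}}
\DeclareMathOperator{\osc}{osc}

\title{Fully Empirical and Sharp Bounds on Forgetting in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner that discards its data cannot measure directly how much it has forgotten. Friedman and Meir gave PAC-Bayes bounds on forgetting for general models, but these involve the population losses of old tasks, or rest on limits and covariance conditions. We prove a bound for \emph{any model and algorithm} that needs no population quantity and never revisits an old sample. For the Gibbs learner with $T$ tasks, $m$ examples per task and parameter $\lambda$, we estimate the test forgetting to within $O(\lambda/m+(mT)^{-1/2})$ on every instance, whereas the earlier bound has expected slack of order at least $m^{-1/2}$ for moderate $\lambda$. We then determine the worst-case forgetting of this learner for arbitrary parameter schedules, exactly in the limit of many tasks. For a small constant $\lambda$ it is about $\frac\lambda8(1+\frac1m)$, with no assumption on the model or on task similarity. Finally, with $N$ hypotheses, the minimax rate for controlling forgetting together with backward and forward transfer is $\sqrt{\log N/(mT)}+1/T$. An exemplar-free learner attains it, while the best Gibbs schedule achieves only $\sqrt{\log N/T}$.
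\end{abstract}

\section{Introduction}

In continual learning, a model is trained on one task after another and is expected to remain useful on all of them. The increase in its loss on earlier tasks is called \emph{forgetting}. It is especially hard to control for \emph{exemplar-free} methods, which keep no earlier data with which to repair the damage or even to detect it.

Most of the theory concerns particular models, such as linear regression \citep{evron,lin} and networks in the kernel regime \citep{doan,taheri}. More recently, Zheng et al.\ \citep{zheng} bounded the expected test forgetting of SGD on smooth Lipschitz losses through the alignment of old and new gradients. Cao et al.\ \citep{cao} bounded a parameter-distance surrogate for convex losses through the gaps between task optima. Sample compression gives computable certificates for a method that uses rehearsal \citep{comeau}.

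The closest work is that of Friedman and Meir \citep{fm}, who treat arbitrary models. Their data-dependent bound (Theorem 3.1 and Corollary 3.2 there) holds for every algorithm, but contains an exponential moment of the population loss of each old task. Evaluating it requires test data from those tasks. Their multi-task oracle bounds for the Gibbs learner (Theorems 4.3--4.5 there) assume covariance conditions, two of the three are asymptotic, and no worst-case lower bound is given. Their subsequent paper \citep{fm2} studies cumulative loss rather than forgetting.

In this work we improve both kinds of bound. Section \ref{sec:data} removes all population quantities from the data-dependent bound. For the Gibbs learner with a moderate constant parameter, it also gives a bound that is smaller in expectation than the earlier one on every instance. Section \ref{sec:oracle} determines the worst-case forgetting of the Gibbs learner, shows that this learner is not minimax optimal, and gives one that is. Section \ref{sec:examples} illustrates the bounds. Table \ref{tab} summarizes the comparison.

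\begin{table}[h]
\centering\small
\caption{Bounds on test forgetting for general models. Confidence factors are omitted.}
\label{tab}
\begin{tabular}{llll}
\toprule
Learner & Quantity & Friedman and Meir \citep{fm} & This paper\\
\midrule
Any & Inputs to the bound & old population losses & training statistics (Thm.~\ref{thm:any})\\
Gibbs & Slack of the bound & $\gtrsim m^{-1/2}$ & $\lesssim\lambda/m+(mT)^{-1/2}$ (Cor.~\ref{cor:compare})\\
Gibbs & Worst-case forgetting & not determined & exact as $T\to\infty$ (Thm.~\ref{thm:worst})\\
Best & Transfer and forgetting & not determined & minimax rate (Thm.~\ref{thm:minimax})\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem definition}

Let $\cH$ be a hypothesis space, $P$ a data-free prior on it, and $\ell(h,z)\in[0,1]$ a measurable loss. Other bounded losses follow by rescaling. For $t\in[T]=\{1,\dots,T\}$, where $T\ge2$, the learner receives a sample $S_t$ of size $m_t$ and outputs a distribution $Q_t$ on $\cH$. We put $Q_0=P$, and we take $m_t=m$ except in Section \ref{sec:worst}.

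Let $\cF_t$ denote the history through task $t$. Given $\cF_{t-1}$, the sample $S_t$ is i.i.d.\ from a distribution $\cD_t$ determined by $\cF_{t-1}$. Thus tasks may be chosen in response to the learner, a case excluded in \citep{fm}. We call the tasks \emph{fixed} if the $\cD_t$ are deterministic.

\begin{definition}
The expected and empirical losses on task $t$ are $\cL_t(h)=\E_{z\sim\cD_t}\ell(h,z)$ and $\hL_t(h)=\frac1{m_t}\sum_{z\in S_t}\ell(h,z)$. A distribution in place of $h$ denotes an average over $h$.
\end{definition}

\begin{definition}
The \emph{backward transfer loss}, \emph{forward transfer loss} and \emph{forgetting} are
\[
\BWT_T=\frac1T\sum_{t=1}^T\cL_t(Q_T),\qquad
\FWT_T=\frac1T\sum_{t=1}^T\cL_t(Q_t),\qquad
\bar F_T=\BWT_T-\FWT_T .
\]
\end{definition}
The last task contributes nothing to $\bar F_T$. The forgetting as normalized in \citep{fm} is therefore $F_T=\frac{T}{T-1}\bar F_T$.

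\begin{definition}
The \emph{Gibbs learner} with deterministic schedule $\lambda_1,\dots,\lambda_T>0$ is given by
\[
\frac{dQ_t}{dQ_{t-1}}=\frac{e^{-\lambda_t\hL_t}}{Z_t},\qquad Z_t=\E_{Q_{t-1}}e^{-\lambda_t\hL_t}.
\]
\end{definition}
This $Q_t$ minimizes $\hL_t(Q)+\KL(Q\|Q_{t-1})/\lambda_t$, so the Gibbs learner is Algorithm 1 of \citep{fm}.

\section{Data-dependent bounds for forgetting}\label{sec:data}

In this section we assume that $\KL(Q_t\|Q_s)<\infty$ for $s\le t$, and we write
\[
\kappa_t=\KL(Q_t\|Q_{t-1}),\qquad A=\sum_{t=1}^T\kappa_t,\qquad B=\KL(Q_T\|P).
\]
Corollary 3.2 of \citep{fm} states that for fixed $\mu>0$, with probability at least $1-\delta$, $F_T$ is at most
\begin{equation}\label{eq:fm}
\FM_\mu=\hL_T(Q_T)+\frac{\kappa_T+\log(1/\delta)}{\mu}+\frac{\mu}{8m}
+\frac1{T-1}\sum_{t<T}\Big[\frac1\mu\log\E_{Q_{T-1}}e^{\mu(\cL_t-\cL_T)}-\cL_t(Q_t)\Big].
\end{equation}
To eliminate the unknown functions $\cL_t$, we use the update from $Q_{t-1}$ to $Q_t$ as a record of task $t$. For $\lambda>0$, the part of the empirical loss that this record misses is the \emph{residual}
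\[
r_t(h)=\hL_t(h)-\hL_t(Q_t)+\frac1\lambda\Big(\log\frac{dQ_t}{dQ_{t-1}}(h)-\kappa_t\Big).
\]
It has mean zero under $Q_t$, and it vanishes for the Gibbs learner with $\lambda_t=\lambda$.

\begin{theorem}[Forgetting]\label{thm:any}
For any learner, any tasks and any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\lambda>0$,
\[
\bar F_T\le\frac{A-B}{\lambda T}
+\frac1T\sum_{t<T}\inf_{\gamma>0}\frac{\KL(Q_T\|Q_t)+\log\E_{Q_t}e^{\gamma r_t}}{\gamma}
+\sqrt{\frac{3\big(A+B+\log(6/\delta)\big)}{mT}} .
\]
\end{theorem}

All proofs are in Appendix \ref{app:proofs}. As in \citep{zheng}, we split forgetting into an empirical part and two generalization gaps. The empirical part telescopes. For exact Gibbs updates this is the three-point identity familiar from exponential weights \citep{cbl}, and a version for chains of Gibbs measures appears in \citep{bermudez}. The gaps are handled by sequential PAC-Bayes arguments as in \citep{pentina,haddouche}.

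Fix $\lambda$ and $\gamma$, or a finite grid of them. The numbers $\kappa_t$ and $\log\E_{Q_t}e^{\gamma r_t}$ are available while task $t$ is current, after which $S_t$ can be deleted. For Gaussian posteriors $Q_t=\mathcal N(w_t,\sigma^2I)$, as used for EWC in \citep{fm},
\[
r_t(h)=\hL_t(h)-\hL_t(Q_t)+\frac{\langle w_t-w_{t-1},h-w_t\rangle}{\lambda\sigma^2}.
\]
Every term of the bound is then finite. Evaluating it requires storing only $\sum_tw_t$ and a few running scalars, beyond the prior and the current model.

When the residuals are uniformly small, the first term is also a lower bound, and the divergences drop out of the error. Write $\osc$ for the $P$-essential supremum minus the $P$-essential infimum.

\begin{theorem}[Two-sided bound]\label{thm:two}
Let the tasks and $\lambda>0$ be fixed. Suppose that every $Q_t$ is equivalent to $P$ and that $\Omega=\sum_{t=1}^T\osc(r_t)$ is finite. With probability at least $1-\delta$,
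\[
\Big|\bar F_T-\frac{A-B}{\lambda T}\Big|\le\frac{3\Omega}{T}+\frac\lambda m+\sqrt{\frac{2\log(4/\delta)}{mT}} .
\]
\end{theorem}

For the Gibbs learner, $\Omega=0$. Its test forgetting is thus determined, up to statistical error, by the sum of its KL steps minus its net KL displacement. This allows a direct comparison with \eqref{eq:fm}.

\begin{corollary}\label{cor:compare}
Consider the Gibbs learner with constant parameter $\lambda$ on fixed tasks. Let
\[
C=\frac T{T-1}\Big(\frac{A-B}{\lambda T}+\frac\lambda m+\sqrt{\frac{2\log(4/\delta)}{mT}}\Big)
\]
be the upper bound on $F_T$ from Theorem \ref{thm:two}. Then
\[
\E[C-F_T]\le\frac T{T-1}\Big(\frac{2\lambda}m+\sqrt{\frac{2\log(4/\delta)}{mT}}\Big),\qquad
\E\Big[\inf_{\mu>0}\FM_\mu-F_T\Big]\ge\sqrt{\frac{\log(1/\delta)}{2m}}-\frac\lambda m .
\]
In particular, if $T\ge30$, $\delta\le1/4$ and $\lambda\le\sqrt m/10$, then $\E C<\E\inf_\mu\FM_\mu$ on every instance.
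\end{corollary}

The slack of \eqref{eq:fm} does not vanish as tasks accumulate, even if its population terms are known and $\mu$ is tuned in hindsight.

\section{Worst-case and oracle bounds}\label{sec:oracle}

We now ask what can be guaranteed before any data are seen. We make no smoothness or task-similarity assumption.

\subsection{Worst-case forgetting of the Gibbs learner}\label{sec:worst}

Fix arbitrary sample sizes $m_t$ and parameters $\lambda_t$. On $[0,1]$ define
\[
\alpha_t(a)=-m_t\log\big(1-a+ae^{-\lambda_t/m_t}\big),\qquad
\beta_t(b)=\log\big(1-b+be^{\lambda_t}\big).
\]
Both increase from $0$ to $\lambda_t$; $\alpha_t$ is convex and $\beta_t$ is concave. Let $\mathcal K$ be the convex set of $(a,b)\in[0,1]^T\times[0,1]^T$ such that
\begin{equation}\label{eq:K}
\sum_{t=k}^T\alpha_t(a_t)\le\sum_{t=k}^T\beta_t(b_t)\qquad\text{for all }k\in[T],
\end{equation}
and put $W=\max_{(a,b)\in\mathcal K}\frac1T\sum_t(a_t-b_t)$. Let $F_T^\star$ be the supremum of $\E\bar F_T$ for the Gibbs learner over all hypothesis spaces, priors, losses and tasks.

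\begin{theorem}[Worst-case forgetting]\label{thm:worst}
Let $\epsilon\in(0,1)$. Call $t\in[T]$ \emph{late} if $\sum_{s>t}\lambda_s<\frac2\epsilon\log\frac1\epsilon$, and let $n_\epsilon$ be the number of late tasks. The Gibbs learner has the following properties.
\begin{enumerate}
\item[(i)] On every instance, the vectors $a_t=\E\cL_t(Q_T)$ and $b_t=\E\cL_t(Q_t)$ satisfy $(a,b)\in\mathcal K$.
\item[(ii)] For every $(a,b)\in\mathcal K$ there are a finite class of binary classifiers, a prior and fixed tasks such that, under the zero-one loss, $|\E\cL_t(Q_T)-a_t|\le3\epsilon$ for all $t$, and $|\E\cL_t(Q_t)-b_t|\le3\epsilon$ for all $t$ that are not late.
\end{enumerate}
Consequently,
\[
W-6\epsilon-n_\epsilon/T\le F_T^\star\le W .
\]
\end{theorem}

Since $n_\epsilon\le1+2\log(1/\epsilon)/(\epsilon\min_t\lambda_t)$, we have $W-F_T^\star\to0$ whenever $T\to\infty$ and $T\min_t\lambda_t\to\infty$.

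Part (i) bounds the normalizing constants $Z_t$ from both sides, one side being Catoni's exponential inequality \citep{catoni07}. Part (ii) uses a prior with two components. The first dominates during almost all of training. The second overfits every sample and overtakes the first near the end, in the manner of the catch-up phenomenon in Bayesian model averaging \citep{catchup}.

For a constant schedule, the convex program has a closed-form value.

\begin{corollary}\label{cor:const}
Let $\lambda_t=\lambda$ and $m_t=m$, and put $x=m(1-e^{-\lambda/m})$ and $y=e^\lambda-1$. Then
\[
\sup_TF_T^\star=\lim_{T\to\infty}F_T^\star=\Phi(\lambda,m):=\frac mx+\frac1y-\frac{m+1}{(x^my)^{1/(m+1)}} .
\]
In particular, $\Phi(\lambda,1)=\tanh(\lambda/4)$, and $\Phi(\lambda,m)=\frac\lambda8(1+\frac1m)+O(\lambda^2)$ as $\lambda\to0$. The limit is the same if the tasks of each instance are fixed and presented in their best order.
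\end{corollary}

For general schedules, the answer depends on the distance from a nonincreasing schedule and on the average size of the parameters:
\[
\Delta=\min_{0\le\theta_1\le\dots\le\theta_T}\frac1T\sum_t|1-\theta_t\lambda_t|,\qquad
\tau=\frac1T\sum_t\min\{\lambda_t,1\}.
\]

\begin{corollary}\label{cor:schedule}
For every schedule, $\max\{\Delta,\tau/10\}\le W\le\Delta+2\tau$. If $\lambda_1\ge\dots\ge\lambda_T$, then on every instance
\[
\E\bar F_T\le\frac1T\sum_{t=1}^T\frac{\lambda_t}8\Big(1+\frac1{m_t}\Big).
\]
\end{corollary}

For example, $\lambda_t=t^{-1/2}$ guarantees $\E\bar F_T\le1/(2\sqrt T)$ at every $T$, whatever the model and however the tasks conflict. In contrast, the schedule $\lambda,2\lambda,\lambda,2\lambda,\dots$ has $\Delta\ge1/4$ for even $T$, since each consecutive pair contributes at least $1/2$ to the sum. Its worst-case forgetting is asymptotically at least $1/4$, however small the fixed value $\lambda$ is.

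\subsection{Oracle bounds and the minimax rate}

Small forgetting is useful only if the tasks are also learned. The classical oracle inequality for the Gibbs posterior \citep{catoni07,alquier} favors $\lambda$ of order $\sqrt{m/T}$. By Corollary \ref{cor:const}, this choice allows constant forgetting when $m$ is comparable to $T$. The conflict disappears if the progressive mixture rule \citep{catoni04} is applied inside each task.

List all examples in order as $z_1,z_2,\dots$. The \emph{averaged learner} outputs
\[
Q_t=\frac1m\sum_{j=0}^{m-1}G_{m(t-1)+j},\qquad\text{where}\quad
dG_n\propto\exp\Big(-\frac\lambda m\sum_{i\le n}\ell(\cdot,z_i)\Big)dP .
\]
It is exemplar-free, since it passes only the Gibbs posterior $G_{mt}$ to the next task.

\begin{theorem}[Forgetting and transfer]\label{thm:oracle}
For fixed tasks, let $O_\lambda=\inf_\rho\{\frac1T\sum_t\cL_t(\rho)+\KL(\rho\|P)/(\lambda T)\}$. For every $m$, $T$ and $\lambda$, the averaged learner satisfies
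\[
\E\bar F_T\le\frac\lambda{8m}+\frac1{2T},\qquad
\E\,\FWT_T\le O_\lambda+\frac\lambda{8m},\qquad
\E\,\BWT_T\le O_\lambda+\frac\lambda{4m}+\frac1{2T}.
\]
\end{theorem}

The term $\lambda/8$ is gone from the forgetting. The proof combines the usual regret bound for exponential weights \citep{cbl} with the argument that this regret is nonnegative \citep{gofer}; see also \citep{guzman}. The oracle here is joint training. The asymptotic bound of \citep[Theorem 4.3]{fm} uses the minimizer $h_{-t}$ of the total loss without task $t$. That benchmark is weaker: adding the two optimality inequalities shows that a joint minimizer $h^*$ satisfies $\cL_t(h^*)\le\cL_t(h_{-t})$.

To discuss optimality, take $\cH=[N]$, $z\in[0,1]^N$ and $\ell(h,z)=z_h$. This covers every loss in $[0,1]$ on $N$ hypotheses. With $\cL^*=\min_h\frac1T\sum_t\cL_t(h)$, define the risk of a learner as
\[
\mathcal R=\sup_{\text{fixed tasks}}\max\big\{\E\,\BWT_T-\cL^*,\ \E\,\FWT_T-\cL^*,\ \E\bar F_T\big\}.
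\]

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $N\ge2$, $m\ge1$ and $T\ge6$. Up to universal constant factors:
\begin{enumerate}
\item[(i)] The infimum of $\mathcal R$ over all learners, including those that store all data, is $\min\{1,\sqrt{\log N/(mT)}\}+1/T$. The averaged learner attains it.
\item[(ii)] The infimum of $\mathcal R$ over Gibbs learners with the uniform prior and arbitrary schedules is $\min\{1,\sqrt{\log N/T}\}$.
\end{enumerate}
\end{theorem}

Thus more data per task does not improve the worst-case rate of the Gibbs learner. For $m\ge T\log N$, the optimal rate is $1/T$.

\section{Worked examples}\label{sec:examples}

\paragraph{Orthogonal tasks.}
Let $P$ be uniform on $\cH=\{0,1\}^T$, let the loss on task $t$ be the coordinate $h_t$, and run the Gibbs learner with constant $\lambda\le1$. Each update changes only its own coordinate, so $F_T=0$ and $A=B$. Theorem \ref{thm:two} certifies forgetting of order $\lambda/m+(mT)^{-1/2}$. For $t<T$, however, the event $\{h_t=1,h_T=0\}$ has $Q_{T-1}$-probability at least $1/8$, and $\hL_T(Q_T)=\cL_t(Q_t)$. Hence $\FM_\mu\ge1+\mu^{-1}\log(1/(8\delta))$. For $\delta\le1/8$, the bound \eqref{eq:fm} is vacuous for all $\mu$, $m$ and $T$.

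\paragraph{A late reversal.}
The residual term in Theorem \ref{thm:any} cannot be omitted. Take two hypotheses, the uniform prior and $n=\lfloor\sqrt T\rfloor$. The first $T-2n$ tasks have losses $(0,1)$, and the remaining ones have losses $(1,0)$. The learner makes Gibbs updates with $\lambda=1$ but clips its log-odds to $[-n,n]$. For large $T$, only $3n$ updates move the posterior, so $A\le3n$ and $B\le\log2$. The first and last terms of the bound therefore tend to zero for any fixed $\lambda$. Yet the log-odds equal $n$ for almost all tasks and end at $-n$, so $\bar F_T\to1$.

\section{Limitations}

Our results concern bounded losses and forgetting averaged over tasks. A single task may still be forgotten entirely. Corollary \ref{cor:compare} compares expectations, and only for the Gibbs learner. For learners with large residuals, Theorem \ref{thm:any} may be numerically larger than \eqref{eq:fm}, which uses information about the old distributions. We treat posterior integrals as exactly available and report no experiments.

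The lower bound in Theorem \ref{thm:worst} matches the upper bound asymptotically, and it uses large hypothesis classes. Theorem \ref{thm:minimax}(ii) concerns schedules fixed in advance. Finally, the averaged learner reduces forgetting by giving up temporary gains on the current task. It is not claimed to have better backward transfer than a Gibbs learner tuned for that purpose alone.

\section{Conclusions}

The forgetting of an exemplar-free learner can be bounded using its own posteriors and statistics recorded during training. For the Gibbs learner, these statistics determine forgetting up to statistical error, and the worst case is the value of an explicit convex program. That value is small precisely when the parameters are small on average and close to nonincreasing. Averaging within each task removes the resulting conflict with learning and attains the minimax rate.

\appendix

\section{Appendix - notation}

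\begin{tabular}{ll}
$\kappa_t,\ A,\ B$ & $\KL(Q_t\|Q_{t-1})$, the sum $\sum_t\kappa_t$, and $\KL(Q_T\|P)$\\
$r_t,\ \Omega$ & Residual of task $t$, and $\sum_t\osc(r_t)$\\
$Z_t$ & Normalizing constant of the Gibbs update\\
$U$ & $\sum_{t=1}^T\big(\cL_t(Q_T)-\hL_t(Q_T)\big)$, the total gap of the final posterior\\
$V_t,\ V$ & $\cL_t(Q_t)-\hL_t(Q_t)$, and $\sum_{t=1}^TV_t$
\end{tabular}

\section{Appendix - proofs}\label{app:proofs}

We use two standard facts \citep{alquier}. The \emph{change-of-measure inequality} states that, for $\rho$-integrable $f$,
\begin{equation}\label{eq:dv}
\E_\rho f\le\KL(\rho\|\pi)+\log\E_\pi e^f,
\end{equation}
with equality when $f$ is bounded and $d\rho\propto e^fd\pi$. \emph{Hoeffding's lemma} states that $\log\E e^{u(X-\E X)}\le u^2c^2/8$ if $X$ takes values in an interval of length $c$.

\begin{lemma}\label{lem:dec}
Under the assumptions of Section \ref{sec:data}, for every $\lambda>0$,
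\[
T\bar F_T=\frac{A-B}\lambda+\sum_{t<T}\E_{Q_T}r_t+U-V .
\]
\end{lemma}
\begin{proof}
We have $\log\frac{dQ_t}{dQ_{t-1}}=\log\frac{dQ_T}{dQ_{t-1}}-\log\frac{dQ_T}{dQ_t}$ almost surely under $Q_T$. These functions are $Q_T$-integrable, and their $Q_T$-means sum to $B$. Hence
\[
\sum_{t=1}^T\E_{Q_T}r_t=\sum_{t=1}^T\big(\hL_t(Q_T)-\hL_t(Q_t)\big)+\frac{B-A}\lambda .
\]
The sum on the right equals $T\bar F_T-U+V$, and $\E_{Q_T}r_T=0$.
\end{proof}

The next lemma is a perturbed form of the known argument with a distribution-dependent prior \citep{catoni07,lever,aminian}.

\begin{lemma}\label{lem:gap}
Let $z_1,\dots,z_n$ be independent, and put $\xi(h)=\sum_i(\E\ell(h,z_i)-\ell(h,z_i))$. Let $\pi$ and $\eta>0$ be deterministic, and let $d\rho\propto e^{\eta\xi+g}d\pi$. Here $g$ has $\pi$-essential oscillation at most $\omega<\infty$, and both $g$ and $\omega$ may be random. Then $X=\E_\rho\xi$ satisfies, for all $u>0$,
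\[
\log\E e^{-u(X+\omega/\eta)}\le\frac{nu^2}8,\qquad
\log\E e^{u(X-\omega/\eta)}\le nu\eta+\frac{nu^2}8 .
\]
If $g=0$, then $0\le\E X\le n\eta$.
\end{lemma}
\begin{proof}
Let $Y=\E_\pi\xi$. The normalizing constant cancels in the symmetrized divergence, so
\begin{equation}\label{eq:sym}
0\le\KL(\rho\|\pi)\le\KL(\rho\|\pi)+\KL(\pi\|\rho)\le\eta(X-Y)+\omega .
\end{equation}
Thus $X+\omega/\eta\ge Y$, and Hoeffding's lemma applied to the $n$ summands of $Y$ gives the first claim.

Put $s=\max\{u,2\eta\}$. By \eqref{eq:dv} with $f=(s+\eta)\xi$, and by \eqref{eq:sym},
\[
s(X-\omega/\eta)\le sX-\omega\le\log\E_\pi e^{(s+\eta)\xi-\eta Y}.
\]
For fixed $h$, the exponent is a sum of $n$ independent centered variables, each with range at most $s+2\eta$. Fubini's theorem, Hoeffding's lemma and concavity of $v\mapsto v^{u/s}$ give
\[
\log\E e^{u(X-\omega/\eta)}\le\frac us\cdot\frac{n(s+2\eta)^2}8 .
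\]
If $u\le2\eta$, the right side is $nu\eta$. Otherwise it is $n(u^2/8+u\eta/2+\eta^2/2)\le n(u^2/8+u\eta)$. For the last claim take $\omega=0$, apply Jensen's inequality, divide by $u$ and let $u\to0$.
\end{proof}

For the Gibbs learner, apply the lemma conditionally on $\cF_{t-1}$, with $d\pi\propto e^{-\lambda_t\cL_t}dQ_{t-1}$, $n=m_t$, $\eta=\lambda_t/m_t$ and $g=0$. Then $X=m_tV_t$, so
\begin{equation}\label{eq:Vt}
0\le\E V_t\le\lambda_t/m_t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Fix $\nu>0$ and $\delta'\in(0,1)$. By Fubini's theorem, successive conditioning and Hoeffding's lemma, each of
\[
\E_P\prod_{t=1}^Te^{\nu(\cL_t-\hL_t)-\nu^2/(8m)}
\qquad\text{and}\qquad
\prod_{t=1}^T\E_{Q_{t-1}}e^{\nu(\hL_t-\cL_t)-\nu^2/(8m)}
\]
has expectation at most $1$. With probability at least $1-\delta'$, both are at most $2/\delta'$. Apply \eqref{eq:dv} to the first with $\rho=Q_T$, and to the $t$-th factor of the second with $\rho=Q_t$. Adding the results gives
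\[
U-V\le\frac{A+B+2\log(2/\delta')}\nu+\frac{\nu T}{4m}.
\]
For each integer $k\ge1$, use $\delta'=2^{-k}\delta$ and $\nu=2\sqrt{mx_k/T}$, where $x_k=k+2\log(2^{k+1}/\delta)$. With probability at least $1-\delta$, all these inequalities hold. The one with $k=\lfloor A+B\rfloor+1$ yields $U-V\le\sqrt{Tx_k/m}$, and
\[
x_k\le3(A+B+1)+2\log(2/\delta)\le3\big(A+B+\log(6/\delta)\big).
\]
This event does not depend on $\lambda$. Insert the bound into Lemma \ref{lem:dec}, and bound each $\E_{Q_T}r_t$ by \eqref{eq:dv} with $\pi=Q_t$ and $f=\gamma r_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By the definition of $r_t$, we have $dQ_t\propto e^{-\lambda\hL_t+\lambda r_t}dQ_{t-1}$. Apply Lemma \ref{lem:gap} to all $mT$ examples, with $\eta=\lambda/m$, $d\pi\propto e^{-\lambda\sum_t\cL_t}dP$, $g=\lambda\sum_tr_t$ and $\omega=\lambda\Omega$. Then $\rho=Q_T$ and $X=mU$. Taking $u=v/m$ gives, for all $v>0$,
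\begin{equation}\label{eq:U}
\log\E e^{-v(U+\Omega)}\le\frac{Tv^2}{8m},\qquad
\log\E e^{v(U-\Omega)}\le\frac{vT\lambda}m+\frac{Tv^2}{8m}.
\end{equation}
Next apply the lemma to $S_t$ given $\cF_{t-1}$, with $d\pi\propto e^{-\lambda\cL_t}dQ_{t-1}$ and $g=\lambda r_t$. This gives the conditional version of \eqref{eq:U} with $(V_t,\osc(r_t),1)$ in place of $(U,\Omega,T)$. By successive conditioning, \eqref{eq:U} also holds with $V$ in place of $U$.

Let $\zeta=\sqrt{T\log(4/\delta)/(2m)}$. Four Chernoff bounds show that, with probability at least $1-\delta$, both $U$ and $V$ lie in $[-\Omega-\zeta,\ \Omega+T\lambda/m+\zeta]$. Then $|U-V|\le2\Omega+T\lambda/m+2\zeta$. Also $|\E_{Q_T}r_t|\le\osc(r_t)$, because $\E_{Q_t}r_t=0$. Lemma \ref{lem:dec} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compare}]
Here $r_t=0$. Lemma \ref{lem:gap} gives $\E U\ge0$, and \eqref{eq:Vt} gives $\E V\le T\lambda/m$. The first inequality now follows from Lemma \ref{lem:dec}.

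By \eqref{eq:dv}, $\kappa_T+\log\E_{Q_{T-1}}e^{\mu(\cL_t-\cL_T)}\ge\mu(\cL_t(Q_T)-\cL_T(Q_T))$. Hence, for every $\mu>0$,
\[
\FM_\mu\ge F_T-V_T+\frac\mu{8m}+\frac{\log(1/\delta)}\mu\ge F_T-V_T+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
Together with \eqref{eq:Vt}, this proves the second inequality.

Finally, put $s=\sqrt{\log(1/\delta)/m}$. The stated conditions imply $\lambda/m\le s/10$ and $\log(4/\delta)\le2\log(1/\delta)$. The first slack is therefore at most $\frac{30}{29}(\frac15+\frac2{\sqrt{30}})s<0.59s$. The second is at least $(\frac1{\sqrt2}-\frac1{10})s>0.6s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}(i)]
Since $e^{cv}\le1-v+ve^c$ for $v\in[0,1]$ and $c\in\mathbb R$, every $h$ satisfies
\[
\E\big[e^{-\lambda_t\hL_t(h)}\mid\cF_{t-1}\big]\le e^{-\alpha_t(\cL_t(h))}.
\]
Fix $k$. Condition on $\cF_{k-1}$, exchange the integrals, and use this inequality for $t=T,T-1,\dots,k$. We obtain
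\[
1\ge\E\,\E_{h\sim Q_{k-1}}\prod_{t=k}^Te^{\alpha_t(\cL_t(h))-\lambda_t\hL_t(h)}
=\E\,\E_{h\sim Q_T}\prod_{t=k}^TZ_te^{\alpha_t(\cL_t(h))}.
\]
Jensen's inequality, first for the exponential and then for each $\alpha_t$, gives
\[
\sum_{t=k}^T\alpha_t(a_t)\le\sum_{t=k}^T\E[-\log Z_t].
\]
On the other hand, $1/Z_t=\E_{Q_t}e^{\lambda_t\hL_t}\le e^{\beta_t(\hL_t(Q_t))}$. Since $\beta_t$ is concave and increasing, \eqref{eq:Vt} gives
\[
\E[-\log Z_t]\le\beta_t\big(\E\hL_t(Q_t)\big)\le\beta_t(b_t).
\]
This proves \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}(ii)]
Put $a'_t=(1-\epsilon)a_t$, $b'_t=(1-\epsilon)b_t+\epsilon$ and $c_t=\alpha_t(a'_t)-\beta_t(b'_t)$. Convexity of $\alpha_t$ and concavity of $\beta_t$ give $c_t\le(1-\epsilon)(\alpha_t(a_t)-\beta_t(b_t))-\epsilon\lambda_t$. By \eqref{eq:K},
\begin{equation}\label{eq:drift}
\sum_{s>t}c_s\le-\epsilon\sum_{s>t}\lambda_s\qquad\text{for all }t .
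\end{equation}

\emph{The instance.} Let $\cH$ consist of all maps $h:[T]\times[M]\to\{0,1\}$. In task $t$ the input is uniform on $\{t\}\times[M]$ and the label is $0$, so the loss at $(t,i)$ is $h(t,i)$. Let $E$ be the event that no input is sampled twice. Choose $M$ so large that $\Pr(E^c)+\max_tm_t/M\le\epsilon$.

The prior is a mixture of two distributions, under each of which the rows $h(t,\cdot)$ are independent.
\begin{itemize}
\item Under $P^0$, row $t$ is constant. It equals $1$ with probability $p_t=b'_te^{\lambda_t}/(1-b'_t+b'_te^{\lambda_t})$.
\item Under $P^1$, the entries of row $t$ are independent Bernoulli$(a'_t)$ variables.
\end{itemize}
The prior odds of $P^1$ against $P^0$ are $o_0=\epsilon^{-1}\exp(\sum_tc_t)$.

\emph{The components.} Each $Q_t$ is a mixture of the Gibbs updates of $P^0$ and $P^1$. Within a component, task $t$ changes only the law of row $t$. For $P^0$, its normalizing constant is $1-p_t+p_te^{-\lambda_t}=e^{-\beta_t(b'_t)}$, and the updated row has expected loss exactly $b'_t$. For $P^1$, on $E$, the normalizing constant is $(1-a'_t+a'_te^{-\lambda_t/m_t})^{m_t}=e^{-\alpha_t(a'_t)}$. Only the $m_t$ sampled entries change their law, so the updated row has expected loss within $m_t/M$ of $a'_t$.

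\emph{The weights.} On $E$, the odds after task $t$ are therefore
\[
o_t=o_0\exp\Big(-\sum_{s\le t}c_s\Big)=\frac1\epsilon\exp\Big(\sum_{s>t}c_s\Big).
\]
Thus $o_T=1/\epsilon$, while \eqref{eq:drift} gives $o_t\le\epsilon$ whenever $t$ is not late. On $E$ we conclude that $|\cL_t(Q_T)-a'_t|\le\epsilon+m_t/M$ for all $t$, and that $|\cL_t(Q_t)-b'_t|\le\epsilon$ for all $t$ that are not late. Adding $\Pr(E^c)$, and using $|a_t-a'_t|\le\epsilon$ and $|b_t-b'_t|\le\epsilon$, proves (ii).

For the final assertion of the theorem, part (i) gives $F_T^\star\le W$. The lower bound follows by applying (ii) to a maximizer and using $|\E\cL_t(Q_t)-b_t|\le1$ for late $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
Drop the subscripts of $\alpha$ and $\beta$. By \eqref{eq:K} with $k=1$ and Jensen's inequality, the averages of a feasible pair satisfy $\alpha(\bar a)\le\beta(\bar b)$. Conversely, constant vectors satisfying this inequality are feasible. Hence
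\[
W=\max_{0\le u\le\lambda}\big\{\alpha^{-1}(u)-\beta^{-1}(u)\big\}
=\max_{0\le u\le\lambda}\Big\{\frac{m(1-e^{-u/m})}x-\frac{e^u-1}y\Big\}.
\]
The objective is strictly concave and vanishes at both endpoints. At its maximum, $e^{-u/m}/x$ and $e^u/y$ have a common value $q$, and $q^{m+1}=1/(x^my)$. Thus $W=m/x+1/y-(m+1)q=\Phi(\lambda,m)$. Since $n_\epsilon$ is bounded in $T$, Theorem \ref{thm:worst} gives both the supremum and the limit.

For $m=1$ the value is $(x^{-1/2}-y^{-1/2})^2=\tanh(\lambda/4)$. At $u=\lambda v$ the objective is $\frac\lambda2(1+\frac1m)v(1-v)+O(\lambda^2)$, uniformly in $v\in[0,1]$, which gives the expansion. Finally, for constant $(a,b)$ the instance in part (ii) is invariant under permutations of the tasks, so all orders have the same expected forgetting.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:schedule}]
Linear programming duality gives
\begin{equation}\label{eq:lp}
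T\Delta=\max\Big\{\sum_tv_t:\ v\in[-1,1]^T,\ \sum_{t\ge k}\lambda_tv_t\le0\text{ for all }k\Big\}.
\end{equation}
Indeed, take multipliers $\nu_k\ge0$ and put $\theta_t=\sum_{k\le t}\nu_k$. The maximum of the Lagrangian over the cube is $\sum_t|1-\theta_t\lambda_t|$.

We have $\alpha_t(a)\le\lambda_ta$ and $\beta_t(b)\ge\lambda_tb$. So if $v$ is feasible in \eqref{eq:lp}, its positive and negative parts form a point of $\mathcal K$. This gives $W\ge\Delta$. The choice $a_t=1/2$, $b_t=1/(1+e^{\lambda_t/2})$ is also feasible, since $\beta_t(b_t)=\lambda_t/2$. It has $a_t-b_t=\frac12\tanh(\lambda_t/4)\ge\min\{\lambda_t,1\}/10$, so $W\ge\tau/10$.

Conversely, if $(a,b)\in\mathcal K$, then $v_t=(\alpha_t(a_t)-\beta_t(b_t))/\lambda_t$ is feasible in \eqref{eq:lp}. Hoeffding's lemma gives $\alpha_t(a)\ge\lambda_ta-\lambda_t^2/(8m_t)$ and $\beta_t(b)\le\lambda_tb+\lambda_t^2/8$. Hence
\[
a_t-b_t\le v_t+\min\Big\{2,\frac{\lambda_t}8\Big(1+\frac1{m_t}\Big)\Big\}.
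\]
Averaging gives $W\le\Delta+2\tau$. For a nonincreasing schedule, $\theta_t=1/\lambda_t$ shows that $\Delta=0$, and the same display gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\eta=\lambda/m$ and $q_i=-\eta^{-1}\log\E_{G_{i-1}}e^{-\eta\ell(\cdot,z_i)}\in[0,1]$. Jensen's inequality and Hoeffding's lemma give $q_i\le\ell(G_{i-1},z_i)\le q_i+\eta/8$. Since $G_{i-1}$ is independent of $z_i$, summing over the examples of task $t$ yields
\begin{equation}\label{eq:mix}
\E\sum_{i\text{ in task }t}q_i\le m\,\E\cL_t(Q_t)\le\E\sum_{i\text{ in task }t}q_i+\frac{m\eta}8 .
\end{equation}
The normalizing constants telescope, so \eqref{eq:dv} gives
\begin{equation}\label{eq:var}
\sum_{i\le n}q_i=\min_\rho\Big\{\sum_{i\le n}\ell(\rho,z_i)+\frac{\KL(\rho\|P)}\eta\Big\},
\end{equation}
with the minimum attained at $G_n$. Sum the upper bound in \eqref{eq:mix} over $t$, and use \eqref{eq:var} with $n=mT$ and any deterministic $\rho$. Dividing by $mT$ proves the bound on $\FWT_T$.

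Now let $n=m(T-1)+j$ with $0\le j<m$, and let $t(i)$ be the task of $z_i$. Apply \eqref{eq:dv} with $\rho=G_n$, $\pi=P$ and $f=\eta\sum_{i\le n}(\cL_{t(i)}-\ell(\cdot,z_i))$. Jensen's inequality and Hoeffding's lemma give $\E\log\E_Pe^f\le n\eta^2/8$. With \eqref{eq:var}, we obtain
\[
\E\sum_{i\le n}\cL_{t(i)}(G_n)\le\E\sum_{i\le n}q_i+\frac{n\eta}8 .
\]
On the left, drop the $j$ nonnegative terms of task $T$. On the right, bound the corresponding $q_i$ by $1$, and use the lower bound in \eqref{eq:mix} for $t<T$. This gives
\[
m\sum_{t<T}\E\cL_t(G_n)\le m\sum_{t<T}\E\cL_t(Q_t)+j+\frac{mT\eta}8 .
\]
Averaging over $j$ and dividing by $mT$ proves the bound on $\bar F_T$. The third bound is the sum of the first two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(i)]
Every learner has $\mathcal R\le1$. With the uniform prior, $O_\lambda\le\cL^*+\log N/(\lambda T)$. Theorem \ref{thm:oracle} with $\lambda=\sqrt{m\log N/T}$ then gives $\mathcal R\le\frac54\sqrt{\log N/(mT)}+\frac1{2T}$.

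The first term of the lower bound follows from Assouad's classical argument \citep{tsybakov}. Let $d=\lfloor\log_2N\rfloor$, and let the hypotheses be all binary labelings of $[d]$, with repetitions if necessary. In every task the input $i$ is uniform on $[d]$, and its label equals $\sigma_i$ with probability $\frac12+\epsilon$. Here $\sigma\in\{0,1\}^d$ and $\epsilon=\frac18\min\{1,\sqrt{d/(mT)}\}$.

Flipping one coordinate of $\sigma$ changes the law of the data by at most $16mT\epsilon^2/d\le1/4$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, a draw from $Q_T$ therefore disagrees with each $\sigma_i$ with probability at least $1/4$. Each disagreement costs $2\epsilon/d$ in excess zero-one loss, so $\mathcal R\ge\epsilon/2$.

For the second term, consider two sequences of deterministic losses. In both, the first $T-2$ tasks have zero loss, and task $T-1$ has loss $\frac12\mathbf 1\{h\ne1\}$. Task $T$ has zero loss in the first sequence and loss $\mathbf 1\{h=1\}$ in the second. The value $v=\E\cL_{T-1}(Q_{T-1})$ is the same in both. Let $p=\E Q_T(h\ne1)$ in the second sequence.

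Forward transfer on the first sequence gives $T\mathcal R\ge v$. Backward transfer on the second gives $T\mathcal R\ge(1-p)/2$, and forgetting on the second gives $T\mathcal R\ge p/2-v$. Adding the three inequalities yields $\mathcal R\ge1/(6T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
For the upper bound, take $\lambda_t=\lambda=\sqrt{\log N/T}$. Corollary \ref{cor:schedule} gives $\E\bar F_T\le\lambda/4$. Since $-\log Z_t=\lambda\hL_t(Q_t)+\kappa_t$, every $h$ satisfies
\[
\sum_t\hL_t(Q_t)\le-\frac1\lambda\log\prod_tZ_t\le\sum_t\hL_t(h)+\frac{\log N}\lambda .
\]
With \eqref{eq:Vt}, this gives $\E\,\FWT_T-\cL^*\le2\lambda$. Hence $\mathcal R\le9\lambda/4$.

For the lower bound, fix any schedule and let $k=\lfloor T/3\rfloor\ge\max\{2,T/4\}$. Sort the tasks by increasing $\lambda_t$. Let $I_1,I_2,I_3$ be the first three blocks of $k$ tasks, and put $\bar\lambda=\min_{t\in I_2}\lambda_t$. Split $\cH$ into sets $H_1,H_2$ with $p=P(H_1)\in[1/3,1/2]$. All losses below are deterministic, and are zero on tasks not mentioned.

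\emph{Small parameters hinder learning.} On $I_1$, use the loss $\epsilon\mathbf 1\{h\ne1\}$ with $\epsilon=\min\{1,\log N/(\bar\lambda k)\}$. The final odds of $\{h\ne1\}$ are at least $(N-1)e^{-\epsilon\bar\lambda k}\ge1/2$, so this set has mass at least $1/3$. Backward transfer gives
\begin{equation}\label{eq:slow}
\mathcal R\ge\frac{\epsilon k}{3T}\ge\frac1{12}\min\Big\{1,\frac{\log N}{\bar\lambda T}\Big\}.
\end{equation}

\emph{Unequal parameters bias the posterior.} Suppose that $\lambda_t>2\bar\lambda$ for some $t\in I_2$, and hence for all $t\in I_3$. Use the loss $\mathbf 1_{H_1}$ on $I_1$ and the loss $\frac12\mathbf 1_{H_2}$ on $I_3$. The weight of $H_1$ is multiplied by at least $e^{-\bar\lambda k}$, and that of $H_2$ by at most $e^{-\bar\lambda k}$. Thus $Q_T(H_1)\ge1/3$. Each hypothesis in $H_1$ has total excess loss $k/2$, so $\mathcal R\ge k/(6T)\ge1/24$.

\emph{Comparable parameters cause forgetting.} Otherwise, $\lambda_t\in[\bar\lambda,2\bar\lambda]$ on $I_2$. Group the tasks of $I_2$, in time order, into $\lfloor k/2\rfloor\ge T/12$ consecutive pairs. Use the loss $(\bar\lambda/\lambda_t)\mathbf 1_{H_1}$ on the first task of each pair and $(\bar\lambda/\lambda_t)\mathbf 1_{H_2}$ on the second. The posterior returns to $P$ after every pair, so $Q_T=P$. The second task of each pair contributes zero to $T\bar F_T$. The first contributes
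\[
\frac{\bar\lambda}{\lambda_t}\Big(p-\frac{pe^{-\bar\lambda}}{1-p+pe^{-\bar\lambda}}\Big)
\ge\frac12p(1-p)(1-e^{-\bar\lambda})\ge\frac{\min\{\bar\lambda,1\}}{18}.
\]

In both cases, $\mathcal R\ge\min\{\bar\lambda,1\}/216$. One of $\bar\lambda$ and $\log N/(\bar\lambda T)$ is at least $\sqrt{\log N/T}$. Together with \eqref{eq:slow}, this gives $\mathcal R\ge\frac1{216}\min\{1,\sqrt{\log N/T}\}$.
\end{proof}

\end{document}
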